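# Lower Bounds for Schur-Based Spectral Learning with Deterministic and Random Eigenvalue Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Schur method learns a three-view mixture with $d$ symbols and $d$ components by triangularizing one linear combination of observable matrices. Colombo and Vlassis (2015) state a first-order error bound of about $\sqrt{8d}\,B$, where $B$ is linear in the condition number of the model and inversely proportional to an eigengap. A Schur decomposition depends on an ordering of the eigenvalues, and we ask what the best ordering can achieve. We consider orderings chosen from the linear combination alone, in the limit of small noise. Our main result is that, for infinitely many $d$, every deterministic choice has worst-case error at least $dB/\mathrm{polylog}\,d$ in each of a constant fraction of the columns. No deterministic Schur routine therefore satisfies the stated bound. A suitable deterministic ordering attains the coefficient $5d$ in root mean square over the columns. Randomization removes the extra factor $\sqrt d$: a volume-sampled ordering has root-mean-square error at most $\sqrt{6d}\,B$ in every entry, up to the additive noise level. This too is optimal up to a polylogarithmic factor.

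## 1 INTRODUCTION

The parameters of a mixture of product distributions are the joint eigenvalues of matrices that can be estimated from data (Chang, 1996; Mossel and Roch, 2006). The estimated matrices do not commute, so one decomposes a single linear combination and reuses its basis for all of them. Following Corless et al. (1997), Colombo and Vlassis (2015) take an orthogonal Schur basis for this purpose. Their Theorem 1 asserts that, for any such basis, the error is linear in the condition number $\kappa$ of a conditional probability matrix.

That proof has a gap. Its equations (45)–(49) estimate the smallest singular value of the operator of Konstantinov et al. (1994) by exhibiting one nearby singular operator. This gives an upper bound where a lower bound is needed. A matrix with distinct real eigenvalues has $d!$ Schur bases up to signs, however, and a routine that picks a good one might still satisfy the theorem, or do better.

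The later results that we know do not decide this question. Colombo and Vlassis (2016) analyze a different estimator, joint triangularization, and obtain bounds involving $\kappa^4$. He et al. (2024) prove bounds linear in $\kappa$ for Rayleigh quotients of eigenvectors. Their one-sided bound covers the first Schur vector but not the others. Beltrán et al. (2019) prove that pencil-based algorithms are unstable, because a fixed projection can be badly conditioned. Here the error is already normalized by the eigengap, and the gap in our examples is nearly the largest possible.

In this article we determine the optimal dimension factor in a bound linear in $\kappa$, up to logarithms. It is $d$ for deterministic orderings, in root mean square over the columns. It is $\sqrt d$ for random orderings, in root mean square over the ordering. One family of models gives both lower bounds. It forces every ordering either to pay a large penalty or to separate many neighbouring eigenvalues, and it makes almost all of these separations costly.

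Several ingredients have precedents. Random matrices have been used to force large growth in Gaussian elimination (Higham et al., 2021; Shah and Urschel, 2026). Our Lemma 6 needs a different property, namely entrywise lower bounds at many steps of every pivot order. The upper bounds use volume sampling (Deshpande et al., 2006) and a stochastic domination theorem of Borcea et al. (2009). The Cauchy–Schwarz step in Lemma 8 is the one that compares classical and quantum Fisher information (Braunstein and Caves, 1994).

## 2 EIGENVALUE ORDERINGS IN THE SCHUR METHOD

**The setting.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm. An *instance* consists of:

- column-stochastic $d\times d$ matrices $X$ and $Y$, with $X$ invertible;
- a vector $\theta\in\mathbf R^d$ for which $\lambda=\theta^TY$ has distinct entries, labelled so that $\lambda_1<\dots<\lambda_d$;
- perturbations $\Delta_1,\dots,\Delta_d$ with $\sum_i\Delta_i=0$.

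The exact and observed matrices are

$$M_i=XD_iX^{-1},\qquad D_i=\mathrm{diag}(Y_{i1},\dots,Y_{id}),\qquad \hat M_i=M_i+\Delta_i .$$

Put $\hat M=\sum_i\theta_i\hat M_i$, $\Delta=\sum_i\theta_i\Delta_i$ and $E=\max_i\|\Delta_i\|$. For small $E$, the matrix $\hat M$ has distinct real eigenvalues, with smallest gap $\hat\gamma$. Let $\kappa$ be the spectral condition number of $X$, let $\lambda_{\max}=\max_{i,j}Y_{ij}$, and define

$$B=\|\theta\|\,\frac{\kappa\,\lambda_{\max}}{\hat\gamma}\,E. \tag{1}$$

If $X$ and $Y$ are positive and $E$ is small, the instance comes from an actual distribution. Let $P$ be the uniform mixture with conditional probability matrices $X,Y,X$. The tensor with slices $\hat M_iXX^T/d$ is a probability distribution whose observable matrices are exactly the $\hat M_i$. It equals $(1-\epsilon)P+\epsilon P'$ for a distribution $P'$, with $\epsilon\to0$ as $E\to0$.

**Ordering rules.** An *ordering rule* assigns a permutation $\pi$ to the matrix $\hat M$. It may be discontinuous and arbitrarily expensive. A *randomized* rule assigns a distribution on permutations. Every routine that returns a Schur decomposition of $\hat M$ implements such a rule.

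> **Algorithm 1** Schur estimate with an ordering rule
>
> 1. Let $\hat x_1,\dots,\hat x_d$ be the eigenvectors of $\hat M$, by increasing eigenvalue.
> 2. Obtain $\pi$ by applying the rule to $\hat M$.
> 3. Orthonormalize $\hat x_{\pi(1)},\dots,\hat x_{\pi(d)}$, in this order, to get $u_1,\dots,u_d$.
> 4. Return $\hat Y_{ij}=u_j^T\hat M_iu_j$.

The error is $e_{ij}=\hat Y_{ij}-Y_{i\pi(j)}$. As $E\to0$, any other matching of the columns has error bounded away from zero. The clipping and renormalization steps of Colombo and Vlassis (2015) are inactive in our examples, where $Y$ is positive. Their bound reads

$$|e_{ij}|\le\sqrt{\tfrac{8d^2}{d-1}}\;B+E+\text{higher-order terms}. \tag{2}$$

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c$ such that, for infinitely many $d$, there exist positive stochastic matrices $X_0$ and $Y$, with $X_0$ invertible, a vector $\theta$ and a matrix $\hat M$ with the following properties. Call a family of instances* admissible *if all its members have this $Y$, $\theta$ and $\hat M$, while $X\to X_0$ and $0<E\to0$.*

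*(a) For every ordering $\pi$, at least $d/12$ columns $j$ each have an admissible family along which*

$$\max_i|e_{ij}|\ \ge\ \frac{d}{(\log d)^c}\,B .$$

*(b) For every distribution on orderings, there are an entry $(i,j)$ and an admissible family along which*

$$\big(\mathbb E\,e_{ij}^2\big)^{1/2}\ \ge\ \frac{\sqrt d}{(\log d)^c}\,B .$$

*Moreover, $\hat\gamma/\|\theta\|$ is at least half of the largest value that the normalized gap of $\theta^TY$ can take for this $Y$.*

*Proof.* See appendix. □

A rule sees the same matrix $\hat M$ in all these instances. Hence (a) applies to every deterministic rule and (b) to every randomized rule. In the examples $B\ge E$, so (a) contradicts (2) for large $d$. Both powers of $d$ are attained.

**Theorem 2.** *There are a deterministic rule and a randomized rule with the following guarantees, for any fixed $X,Y,\theta$ as $E\to0$. The constants in $O(\cdot)$ may depend on $X,Y,\theta$.*

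*(a) For the deterministic rule, there are numbers $\alpha_j\ge0$, determined by $\hat M$, such that*

$$\max_i|e_{ij}|\le\alpha_jB+E+O(E^2),\qquad \Big(\frac1d\sum_j\alpha_j^2\Big)^{1/2}\le5d .$$

*(b) For the randomized rule, every entry satisfies*

$$\big(\mathbb E\,e_{ij}^2\big)^{1/2}\le\sqrt{6d}\;B+E+O(E^2).$$

*Proof.* See appendix. □

Thus (2) holds with its original constant in root mean square over a suitable random ordering, although it fails for every deterministic rule. The rule has to use the eigenvectors. The next statement covers sorting the eigenvalues, for example.

**Proposition 3.** *Let $d=6$, and fix a deterministic rule that depends only on the eigenvalues of $\hat M$. For every $R$ there is a family of instances, with $Y,\theta,\hat M$ fixed and $0<E\to0$, along which $\max_{i,j}|e_{ij}|\ge RB\ge RE$.*

*Proof.* See appendix. □

These lower bounds concern the Schur estimate and not the learning problem. Diagonalizing $\hat M$ and using two-sided Rayleigh quotients gives error at most $\kappa E+O(E^2)$ (He et al., 2024, Lemma 4.1). Our examples have $B=\sqrt{27d}\,\kappa E$. On them, every deterministic Schur routine is therefore worse than diagonalization by a factor $d^{3/2}/\mathrm{polylog}\,d$.

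## 3 THE HARD MODELS

Let $n=NL$ be even and put $d=3n$. Divide $\{1,\dots,n\}$ into $N$ consecutive *groups* of length $L$, and let $r(a)\in\{1,\dots,L\}$ be the position of $a$ in its group. Each $a$ indexes a *triple* of components $(a,s)$, $s\in\{-1,0,1\}$. We identify $(a,s)$ with $x=3a-1+s\in\{1,\dots,d\}$.

**The matrix $Y$.** Define

$$f_0(x)=\frac xd,\qquad f_1(x)=\Big(\frac{3r(a)-1+s}{3L}\Big)^3,\qquad f_2(x)=\Big(\frac xd\Big)^3 .$$

The rows of $Y$ are the six vectors $(1\pm f_l/2)/d$, each repeated $d/6$ times. Set $\theta_i=\pm1$ on the rows $(1\pm f_0/2)/d$, and $\theta_i=0$ on the others. Then $Y$ is positive and stochastic, and

$$\sum_i\theta_i=0,\qquad\|\theta\|^2=\frac d3,\qquad\lambda_x=\frac{x}{6d},\qquad\lambda_{\max}=\frac3{2d}. \tag{3}$$

Any two columns of $Y$ are within distance $1/(2\sqrt d)$. No unit vector can therefore give a gap larger than $1/(2\sqrt d\,(d-1))$. Our normalized gap is $\sqrt3/(6d^{3/2})$, which is at least half of this for $d\ge8$.

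**The matrix $X_0$.** Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projectors of $\mathbf R^3$ onto

$$\mathbf 1=(1,1,1)^T,\qquad\mu=(-1,0,1)^T,\qquad\beta=(1,-2,1)^T .$$

Let $A=\frac12(I+\frac1n\mathbf 1_n\mathbf 1_n^T)$, whose singular values are $1$ and $\frac12$. For an invertible $n\times n$ *core* matrix $C$, put

$$X_0=A\otimes\Pi_0+t\,C\otimes\Pi_1+t^2I\otimes\Pi_2,\qquad\hat M=X_0\,\mathrm{diag}(\lambda)\,X_0^{-1}. \tag{4}$$

For small $t>0$, the matrix $X_0$ is positive and stochastic, with condition number $t^{-2}$. The triples turn the Gram–Schmidt coefficients of $C$ into estimation errors, amplified by this condition number (Lemma 5).

**The core.** For Theorem 1, we take $N$ to be a large power of two, $L=5\log_2N$, and

$$C_{la}=\eta^l\;\Xi_{la}\;2^{-r(a)}. \tag{5}$$

Here $\Xi$ is a typical Gaussian matrix and $\eta>0$ is small. The factor $\eta^l\,\Xi_{la}$ keeps most of the relevant coefficients from being small, whatever the ordering (Lemma 6). The factor $2^{-r(a)}$ penalizes an ordering that finishes one group before starting another. An ordering that avoids this penalty must split many groups, and every split group contributes a pair of nearby eigenvalues (Lemma 7).

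## 4 CONCLUSIONS

We have determined, up to logarithms, the best dimension factor in first-order Schur error bounds that are linear in the condition number, in the root-mean-square senses of Theorem 2. Deterministic orderings need the factor $d$, while random orderings need only $\sqrt d$.

For the single worst column under a deterministic rule, our results leave a gap between $d/\mathrm{polylog}\,d$ and $5d^{3/2}$. The lower bounds treat $\theta$ as given, and they do not cover rules that inspect the individual matrices $\hat M_i$. They are also asymptotic: the exponent $c$ is large, and we do not bound the condition numbers of the examples. We make no claim about the cost of computing the orderings of Theorem 2.

## Appendix - Proofs

### A First-order expansion

For an invertible matrix $X$ and a set $S$ of columns, let $\Pi_S$ be the orthogonal projector onto their span, and put $T_S=X^{-1}\Pi_SX$. If $X_S$ denotes the submatrix of these columns, the rows of $T_S$ indexed by $S$ form the matrix $X_S^+X$, and the other rows vanish.

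For an ordering $\pi$, let $S_j=\{\pi(1),\dots,\pi(j)\}$, and let $u_j$ be the Gram–Schmidt vectors of the columns in this order. Define

$$Z_j(X)=T_{S_j}-T_{S_{j-1}}=X^{-1}u_ju_j^TX .$$

The diagonal of $Z_j(X)$ is the indicator of $\pi(j)$. Let $\hat X$ be the eigenvector matrix of $\hat M$, with columns scaled to sum to one, which is possible for small $E$. For $x\ne y$ put

$$W^i_{xy}=\frac{Y_{ix}-Y_{iy}}{\lambda_x-\lambda_y}.$$

**Lemma 4.** *For every ordering, locally uniformly in $X$,*

$$e_{ij}=u_j^T\Delta_iu_j-\sum_{x\ne y}W^i_{xy}\,Z_j(\hat X)_{xy}\,(X^{-1}\Delta X)_{yx}+O(E^2). \tag{6}$$

*Proof.* The eigenvalues are simple, so $\hat X=X(I+K)$ with $K=O(E)$. The off-diagonal part of the eigenvector equation gives

$$K_{yx}=\frac{(X^{-1}\Delta X)_{yx}}{\lambda_x-\lambda_y}+O(E^2).$$

Also $\hat X^{-1}M_i\hat X=D_i+D_iK-KD_i+O(E^2)$. Substitute this into $u_j^TM_iu_j=\mathrm{tr}\big(Z_j(\hat X)\,\hat X^{-1}M_i\hat X\big)$, and use $\mathrm{tr}(Z_j(\hat X)D_i)=Y_{i\pi(j)}$. □

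### B Proof of Theorem 1 and Proposition 3

Consider the model of Section 3, for now with an arbitrary invertible core $C$. For $l\in\{1,2\}$, let $i_l$ index a row of $Y$ equal to $(1+f_l/2)/d$. By (3),

$$W^{i_l}_{xy}=3\,\frac{f_l(x)-f_l(y)}{x-y}. \tag{7}$$

Given $\pi$ and $j$, define $n\times n$ matrices $G^l$ with zero diagonal by

$$G^l_{ab}=\sum_{s,s'}W^{i_l}_{(a,s),(b,s')}\;Z_j(X_0)_{(a,s),(b,s')}\;\beta_{s'}\qquad(a\ne b).$$

The ordering $\pi$ induces an ordering $\sigma$ of $\{1,\dots,n\}$, by listing the triples in the order in which their *second* members appear. Let $j(k)$ be the position in $\pi$ of the second member of the triple $\sigma(k)$. We compute $Z_k(C)$ with respect to $\sigma$.

**Lemma 5.** *(i) Fix a small $t$ and a nonzero $n\times n$ matrix $\Omega$ with zero diagonal. There is an admissible family, indexed by $\varepsilon\to0$, such that for all $\pi$, $j$ and $l$,*

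$$e_{i_lj}=-\varepsilon\sum_{a,b}G^l_{ab}\Omega_{ab}+O(\varepsilon^2),\qquad B\le\frac{140\,\varepsilon\,\|\Omega\|}{\sqrt d}. \tag{8}$$

*(ii) Let $j=j(k)$ and $a\ne b$. As $t\to0$,*

$$G^2_{ab}\to\frac{6}{d^3}\,Z_k(C)_{ab}.$$

*If $a$ and $b$ lie in the same group, then also*

$$G^1_{ab}\to\frac6{(3L)^3}\,Z_k(C)_{ab}.$$

*Proof.* (i) Put $F=\Omega^T\otimes\beta\mathbf 1^T$, which has zero diagonal. Set $K_{yx}=F_{yx}/(\lambda_x-\lambda_y)$ for $x\neq y$, and $K_{xx}=0$. Let $X$ be $X_0(I-\varepsilon K)$ with its columns rescaled to sum to one. It is positive for small $\varepsilon$. Define

$$\Delta=\hat M-X\,\mathrm{diag}(\lambda)\,X^{-1},\qquad\Delta_i=\theta_i\Delta/\|\theta\|^2 .$$

Then $\sum_i\Delta_i=0$, and $\sum_i\theta_i\hat M_i$ is exactly the matrix $\hat M$ of (4). In particular $\hat X=X_0$. Expanding in $\varepsilon$,

$$\Delta=\varepsilon X_0FX_0^{-1}+O(\varepsilon^2)=\varepsilon t^2\,\Omega^TA^{-1}\otimes\beta\mathbf 1^T+O(\varepsilon^2).$$

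Since $\Delta_{i_l}=0$, Lemma 4 gives the first part of (8).

For the second part, $\kappa\to t^{-2}$ and $\|\beta\mathbf 1^T\|=\sqrt{18}$ give $\kappa\|\Delta\|\le(2\sqrt{18}+o(1))\,\varepsilon\|\Omega\|$. By (3), $E=3\|\Delta\|/d$ and $B=\sqrt{27d}\,\kappa E$. The bound follows because $3\sqrt{27}\cdot2\sqrt{18}<140$.

(ii) Let $A_a$, $C_a$, $I_a$ denote the $a$th columns of $A$, $C$, $I$. Column $(a,s)$ of $X_0$ is

$$\tfrac13A_a\otimes\mathbf 1+\tfrac{ts}2\,C_a\otimes\mu+\tfrac{t^2\beta_s}6\,I_a\otimes\beta .$$

Consider the list $A_a\otimes\mathbf 1,\ C_a\otimes\mu,\ I_a\otimes\beta$. As $t\to0$, the span of any one, two or three columns of this triple converges to the span of the first one, two or three vectors of the list.

These $3n$ limit vectors are linearly independent, so every projector $\Pi_{S_j}$ converges to the projector onto the corresponding limit span. The three types of limit vector are mutually orthogonal. Write

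$$u_{j(k)}=v_0\otimes\tfrac{\mathbf 1}{\sqrt3}+v_1\otimes\tfrac\mu{\sqrt2}+v_2\otimes\tfrac\beta{\sqrt6}.$$

It follows that $v_0,v_2\to0$ and that, up to sign, $v_1$ tends to the $k$th Gram–Schmidt vector of $C$ in the order $\sigma$.

We have $Z_{j(k)}(X_0)=pq^T$, where

$$p=A^{-1}v_0\otimes\tfrac{\mathbf 1}{\sqrt3}+t^{-1}C^{-1}v_1\otimes\tfrac\mu{\sqrt2}+t^{-2}v_2\otimes\tfrac\beta{\sqrt6},$$

$$q=A^Tv_0\otimes\tfrac{\mathbf 1}{\sqrt3}+t\,C^Tv_1\otimes\tfrac\mu{\sqrt2}+t^2v_2\otimes\tfrac\beta{\sqrt6}.$$

In both cases of the statement, (7) is a divided difference of a cubic:

$$W^{i_l}_{(a,s),(b,s')}=3h^{-3}\big[(z+s)^2+(z+s)(z'+s')+(z'+s')^2\big].$$

Here $h=d$ for $l=2$ and $h=3L$ for $l=1$, and $z,z'$ do not depend on $s,s',t$. Set

$$P_m=\sum_s(z+s)^mp_{(a,s)},\qquad Q_m=\sum_s(z'+s)^m\beta_s\,q_{(b,s)} .$$

Then $G^l_{ab}=3h^{-3}(P_2Q_0+P_1Q_1+P_0Q_2)$. Using $s\beta_s=s=\mu_s$ and the orthogonality of $\mathbf 1,\mu,\beta$, we find

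$$P_0=o(1),\qquad P_1=\sqrt2\,t^{-1}(C^{-1}v_1)_a+o(1),\qquad P_2=o(t^{-2}),$$

$$Q_0=o(t^2),\qquad Q_1=\sqrt2\,t\,(C^Tv_1)_b+o(t^2),\qquad Q_2=O(1).$$

Only $P_1Q_1$ survives in the limit, and it tends to $2Z_k(C)_{ab}$. □

*Proof of Proposition 3.* Take $N=1$ and $L=2$. The eigenvalues of $\hat M$ do not depend on $C$ or $t$, so neither do $\pi$ and $\sigma$. Let $a=\sigma(1)$ and $b=\sigma(2)$, and choose $C_a=I_a$ and $C_b=R'I_a+I_b$. Then $Z_1(C)_{ab}=R'$. Apply Lemma 5 with $l=2$, small $t$, and $\Omega$ supported on $(a,b)$. The ratio $|e_{i_2j(1)}|/B$ is at least an absolute constant times $R'$, and $R'$ is arbitrary. □

**A property of Gaussian matrices.** Let $\Xi$ be an $n\times n$ matrix of independent standard Gaussian entries, and let $\mathcal F_k$ be the span of its first $k$ rows. Almost surely all its square submatrices are invertible. For an ordering $\sigma$, we now write $S_k=\{\sigma(1),\dots,\sigma(k)\}$. Up to scale there are unique nonzero vectors

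$$q_k\in\mathcal F_k\ \text{ vanishing on }S_{k-1},\qquad p_k\in\mathcal F_{k-1}^\perp\ \text{ vanishing outside }S_k .$$

Both are nonzero at $\sigma(k)$. Define

$$Z^0_k=\frac{p_kq_k^T}{p_k(\sigma(k))\,q_k(\sigma(k))}.$$

**Lemma 6.** *There is an absolute constant $c_0$ such that the following holds with probability $1-o(1)$ as $n\to\infty$. For every ordering $\sigma$, at least $n/4$ indices $k\in[n/3,2n/3]$ have an exceptional set $R_k$ of size at most $2n/\log^2n$ such that*

$$|(Z_k^0)_{ab}|\ge\zeta:=(\log n)^{-c_0}\qquad\text{for all }a\in S_k\setminus R_k,\ \ b\notin S_k\cup R_k .$$

*Proof.* Let $\xi_b$ be the columns of $\Xi$. Let $\ell_k$ be a unit vector supported on the first $k$ coordinates and orthogonal to $\xi_a$ for all $a\in S_{k-1}$. With its sign fixed by $\ell_k(k)>0$, it is a function of those columns. We normalize $q_k$ by $q_k(b)=\ell_k^T\xi_b$. Put

$$\delta=(\log n)^{-2},\qquad m=2\lceil\delta^{-2}\rceil,\qquad\tau=\tfrac14(2m+2)^{-400},\qquad\rho=e^{-2}\tau\delta .$$

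*Step 1: few pivots are large.* Fix $\sigma$ and expose the columns in that order. The numbers $q_k(\sigma(k))$ are independent standard Gaussians. The probability that at least $n/100$ of them exceed $20\sqrt{\log n}$ in absolute value is at most $2^nn^{-2n}$. A union bound over the $n!$ orderings shows that, with probability $1-o(1)$, this happens for no $\sigma$.

*Step 2: few vectors have many small entries.* Call $k$ *deficient* if $|q_k(b)|\le\rho$ for at least $\delta n$ indices $b\notin S_{k-1}$. We show that, with probability $1-o(1)$, no ordering has more than $n/50$ deficient indices.

If some ordering does, we can choose deficient indices $k_1<\dots<k_m$ with consecutive differences at least $h=\lfloor n/(50m)\rfloor$. For large $n$ we have $h\ge2m$ and $hm\ge n/100$. Their deficiency depends only on the chain of sets $S_{k_1-1}\subset\dots\subset S_{k_m-1}$, and there are at most $(m+1)^n$ such chains.

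Fix a chain, and expose the columns in an order that makes its sets initial segments. Let $\tau_i$ be the distance from $\ell_{k_i}$ to the span of $\ell_{k_1},\dots,\ell_{k_{i-1}}$, so that $\tau_1=1$.

For $i\geq2$, condition on the columns in $S_{k_{i-1}-1}$. They determine the earlier vectors $\ell_{k_1},\dots,\ell_{k_{i-1}}$. By rotation invariance, $\pm\ell_{k_i}$ is uniform on the unit sphere of a subspace $H$ of dimension $D=k_i-k_{i-1}+1\ge h$. The vectors of $H$ orthogonal to the earlier ones form a subspace of codimension $g\le m$ in $H$. The projection of $\ell_{k_i}$ onto that subspace has length at most $\tau_i$. Hence, with independent chi-square variables,

$$\Pr(\tau_i<\tau)\le\Pr\big(\chi^2_{D-g}\le2\tau^2\chi^2_g\big)\le2^{g/2}(2\tau)^{D-g}\le(4\tau)^{h/2}.$$

The middle inequality is the exponential Markov inequality with parameter $1/(8\tau^2)$. Multiplying these conditional bounds, the probability that $\tau_i<\tau$ for at least $m/2$ values of $i$ is at most

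$$2^m(4\tau)^{hm/4}\le2^m(2m+2)^{-n}. \tag{9}$$

Suppose instead that fewer than $m/2$ of the $\tau_i$ are below $\tau$, and that all the $k_i$ are deficient. Put $w=\lceil\delta n\rceil$. There is then a set $I$ of $m/2$ indices with $\tau_i\ge\tau$. Each $i\in I$ has a set $V_i$ of $w$ columns outside $S_{k_i-1}$ on which $|q_{k_i}|\le\rho$. The number of choices for $I$ and the $V_i$ is at most $2^m(e/\delta)^{wm/2}$.

Fix one choice, and let $I_b=\{i\in I:b\in V_i\}$. When column $b$ is exposed, $\ell_{k_i}$ and $\tau_i$ are already determined for every $i\in I_b$. If these $\tau_i$ are at least $\tau$, each Gaussian $\ell_{k_i}^T\xi_b$ has conditional variance at least $\tau^2$ given the preceding ones. The probability that all of them lie in $[-\rho,\rho]$ is then at most $(\rho/\tau)^{|I_b|}$. Since $\sum_b|I_b|=wm/2$, this second case has probability at most

$$2^m\Big(\frac{e\rho}{\delta\tau}\Big)^{wm/2}\le2^me^{-\delta nm/2}\le2^m(2m+2)^{-n} \tag{10}$$

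for large $n$. Summing (9) and (10) over all chains gives at most $2^{m+1-n}=o(1)$.

*Step 3: duality.* By Steps 1 and 2, for every $\sigma$, all but $n/30$ indices $k$ satisfy

$$\frac{|q_k(b)|}{|q_k(\sigma(k))|}\ge\frac{\rho}{20\sqrt{\log n}}$$

for all $b\notin S_k$, with at most $\delta n$ exceptions. This is a property of the flag $(\mathcal F_k)_k$ alone.

The reversed flag $(\mathcal F_{n-k}^\perp)_k$ is also rotation invariant, so it has the same distribution. For the reversed flag and the reversed ordering, the vector $q_{n+1-k}$ is $p_k$. Thus, with probability $1-o(1)$, the same bound holds for $|p_k(a)|/|p_k(\sigma(k))|$ with $a\in S_k$, with the same numbers of exceptions.

At least $n/3-1-n/15\ge n/4$ indices $k\in[n/3,2n/3]$ satisfy both bounds. Multiplying them proves the lemma, since $1/\rho$ is at most a fixed power of $\log n$. □

Now let $N$ be a large power of two, put $L=5\log_2N$, fix $\Xi$ as in Lemma 6, and take the core (5).

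**Lemma 7.** *Put $\omega=\zeta/(20L^3)$. One can choose $\eta$ and $t$ so that, for every ordering $\pi$, at least $d/12$ positions $j$ satisfy one of the following:*

*(i) $|G^1_{ab}|\ge\omega$ for at least $N/6$ pairs $(a,b)$ with $|a-b|=1$;*

*(ii) $|G^2_{ab}|\ge n\omega$ for some $a\ne b$.*

*Proof.* We first find the limit of $Z_k(C)$ as $\eta\to0$. Let $D=\mathrm{diag}(\eta,\dots,\eta^n)$ and $|S|=k$. Split $\Xi_S$ into its first $k$ rows $\Xi_1$ and its remaining rows $\Xi_2$, and split $D$ into $D_1,D_2$ accordingly. Put $F=\Xi_2\Xi_1^{-1}$ and $\Phi=D_1^{-2}F^TD_2^2=O(\eta^2)$. Then

$$(D\Xi_S)^+D=\Xi_1^{-1}(I+\Phi F)^{-1}\,[\,I\ \ \Phi\,]\ \longrightarrow\ [\,\Xi_1^{-1}\ \ 0\,].$$

For the matrix $D\Xi$, therefore, $T_{S_k}$ tends to the projector onto the coordinate subspace of $S_k$ along $\mathcal F_k^\perp$. The ranges of these projectors increase with $k$ and their kernels decrease. The difference of two consecutive ones is thus the rank-one projector with column vector $p_k$ and row vector $q_k^T$, which is $Z_k^0$.

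Scaling the columns conjugates $Z_k$ by a diagonal matrix, so

$$Z_k(C)_{ab}\longrightarrow2^{r(a)-r(b)}(Z^0_k)_{ab}.$$

There are finitely many orderings. We can therefore fix $\eta$ so that, for all $\sigma,k,a,b$ covered by Lemma 6,

$$|Z_k(C)_{ab}|\ge\tfrac12\,2^{r(a)-r(b)}\,\zeta . \tag{11}$$

Take one of the $n/4=d/12$ indices $k$ of Lemma 6, and let $j=j(k)$. Call a group *clean* if it misses $R_k$. Since $L=O(\log n)$, at most $N/6$ groups are not clean when $N$ is large.

Suppose that one clean group lies inside $S_k$ and another is disjoint from it. Let $a$ be the last element of the former and $b$ the first element of the latter. By (11) and Lemma 5(ii), the limit of $|G^2_{ab}|$ as $t\to0$ is at least $6\cdot2^{L-2}\zeta/d^3$. Since $2^L=N^5$ and $d=3NL$, this exceeds $2n\zeta$ for large $N$. This gives (ii).

Otherwise, either $S_k$ or its complement contains no clean group. That set has at least $NL/3$ elements, so it meets at least $N/3$ groups. At least $N/6$ of these are clean, and each of those meets both $S_k$ and its complement. Each therefore contains $a\in S_k$ and $b\notin S_k$ with $|a-b|=1$. By (11) and Lemma 5(ii), the limit of $|G^1_{ab}|$ is at least

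$$\frac{6}{(3L)^3}\cdot\frac\zeta4=\frac{\zeta}{18L^3}>\omega .$$

This gives (i). By finiteness again, one small $t$ works for all orderings. □

*Proof of Theorem 1.* The statement about the gap was proved in Section 3.

(a) At each position $j$ supplied by Lemma 7, one of the two matrices satisfies $\|G^l\|\ge\omega\sqrt{N/6}$. Take $\Omega=G^l$ in (8). For small $\varepsilon$,

$$\frac{|e_{i_lj}|}{B}\ge\frac{\sqrt d\;\omega\sqrt{N/6}}{150}.$$

Since $N=d/(3L)$, and $L$ and $1/\omega$ are bounded by fixed powers of $\log d$, this is at least $d/(\log d)^c$.

(b) We average over perturbations, as in the principle of Yao (1977). Give $\Omega$ zero diagonal and independent uniform signs elsewhere, with $|\Omega_{ab}|=n^{-1/2}$ if $|a-b|=1$ and $|\Omega_{ab}|=n^{-1}$ otherwise. Then $\|\Omega\|^2\le3$. For every $\pi$ and every position $j$ supplied by Lemma 7,

$$\mathbb E_\Omega\sum_{l=1}^2\Big(\sum_{a,b}G^l_{ab}\Omega_{ab}\Big)^2\ge\min\Big\{\frac{N\omega^2}{6n},\ \omega^2\Big\}=\frac{\omega^2}{6L}.$$

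Average over all $d$ positions and over the given distribution of $\pi$. Some fixed $\Omega$, $l$ and $j$ then satisfy

$$\mathbb E_\pi\Big(\sum_{a,b}G^l_{ab}\Omega_{ab}\Big)^2\ge\frac{\omega^2}{144L}.$$

The family in Lemma 5(i) depends on $\Omega$ but not on $\pi$. Hence (8) gives $(\mathbb E\,e_{i_lj}^2)^{1/2}\ge\sqrt d\,B/(\log d)^c$ for small $\varepsilon$, after increasing $c$ if necessary. □

### C Proof of Theorem 2

We use the following result of Borcea et al. (2009, Section 3.3 and Theorem 4.19). If $\Gamma$ is positive definite, the measure on subsets proportional to the principal minors $\det\Gamma_{SS}$ is strongly Rayleigh. Consequently, its conditional law given $|S|=k-1$ is stochastically dominated by its conditional law given $|S|=k$.

By the theorem of Strassen (1965), consecutive laws can be coupled so that $S_{k-1}\subset S_k$. Take $\Gamma=\hat X^T\hat X$ and join these couplings into a Markov chain. We obtain a random ordering with

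$$\Pr(S_k=S)\propto\det(\hat X_S^T\hat X_S)\qquad\text{for every }k\text{ and }|S|=k. \tag{12}$$

This is the randomized rule. Both rules may act arbitrarily when $\hat X$ is undefined.

**Lemma 8.** *Under (12), every fixed $d\times d$ matrix $J$ and every $j$ satisfy*

$$\mathbb E\,\big(\mathrm{tr}\,JZ_j(\hat X)\big)^2\le6\|J\|^2 .$$

*Proof.* Write $X$ for $\hat X$. Let $X^{\wedge k}$ be the $k$th exterior power of $X$, and let $J^{[k]}$ be the derivative of $(I+\varepsilon J)^{\wedge k}$ at $\varepsilon=0$. Let $b_S$ be the standard basis of the exterior power, and put $x_S=X^{\wedge k}b_S$. Then $\|x_S\|^2=\det(X_S^TX_S)$. Differentiating this determinant along $X(I+\varepsilon J)$ gives

$$\langle x_S,\,X^{\wedge k}J^{[k]}b_S\rangle=\mathrm{tr}(JT_S)\,\|x_S\|^2 .$$

For any scalar $m$, the Cauchy–Schwarz inequality yields

$$(\mathrm{tr}\,JT_S-m)^2\,\|x_S\|^2\le\|X^{\wedge k}(J^{[k]}-mI)\,b_S\|^2 .$$

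Summing over $S$,

$$\mathbb E\,(\mathrm{tr}\,JT_{S_k}-m)^2\le\frac{\|X^{\wedge k}(J^{[k]}-mI)\|^2}{\|X^{\wedge k}\|^2}. \tag{13}$$

Let $X=U\,\mathrm{diag}(\nu)\,V^T$ be a singular value decomposition, and put $H=V^TJV$. Let $h$ and $g$ be the norms of the diagonal and off-diagonal parts of $H$, so that $h^2+g^2=\|J\|^2$. The right side of (13) is unchanged if $X$ and $J$ are replaced by $\mathrm{diag}(\nu)$ and $H$.

The row of $H^{[k]}$ indexed by a $k$-set $Q$ has diagonal entry $\sum_{l\in Q}H_{ll}$. Its other nonzero entries are $\pm H_{ll'}$ with $l\in Q$ and $l'\notin Q$, each occurring once. Let $Q$ be random, with probability proportional to $\prod_{l\in Q}\nu_l^2$. Put $w_l^{k}=\Pr(l\in Q)$ and $m_k=\sum_lw_l^kH_{ll}$. With $m=m_k$, the right side of (13) is at most

$$\mathrm{Var}\Big(\sum_{l\in Q}H_{ll}\Big)+g^2 .$$

The events $\{l\in Q\}$ are pairwise negatively correlated, by Newton's inequalities for elementary symmetric functions. Their covariance matrix has zero row sums because $|Q|$ is fixed. Its diagonal entries are at most $\frac14$, so its eigenvalues are at most $\frac12$. Therefore

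$$\mathbb E\,(\mathrm{tr}\,JT_{S_k}-m_k)^2\le g^2+h^2/2 .$$

This also holds for $k=0$, with $m_0=0$.

Stochastic domination, applied to $\Gamma=\mathrm{diag}(\nu)^2$, shows that $w_l^j-w_l^{j-1}\ge0$. These differences sum to one, so $|m_j-m_{j-1}|\le h$. The triangle inequality in $L^2$, followed by Cauchy–Schwarz, gives

$$\big(\mathbb E(\mathrm{tr}\,JZ_j)^2\big)^{1/2}\le2\sqrt{g^2+h^2/2}+h\le\sqrt6\,\sqrt{g^2+h^2}.\qquad\square$$

*Proof of Theorem 2.* Let $\gamma$ be the smallest gap of $\lambda$, so that $\gamma=\hat\gamma+O(E)$. We have

$$|u_j^T\Delta_iu_j|\le E,\qquad\|X^{-1}\Delta X\|\le\kappa\sqrt d\,\|\theta\|E,\qquad|W^i_{xy}|\le\frac{\lambda_{\max}}{\gamma\,|x-y|}. \tag{14}$$

(b) The sum in (6) equals $\mathrm{tr}\,JZ_j(\hat X)$, where $J_{yx}=W^i_{xy}(X^{-1}\Delta X)_{yx}$ for $x\ne y$ and $J_{xx}=0$. This matrix does not depend on the ordering. By (14), $\|J\|\le\sqrt d\,B+O(E^2)$. Lemma 8 gives the claim.

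(a) For each ordering define

$$\alpha_j^2=d\sum_{x\ne y}\frac{Z_j(\hat X)_{xy}^2}{(x-y)^2}.$$

By (6), (14) and Cauchy–Schwarz, $\max_i|e_{ij}|\le\alpha_jB+E+O(E^2)$.

Lemma 8, applied to a matrix $J$ with a single nonzero entry, shows that $\mathbb E\,Z_j(\hat X)_{xy}^2\le6$ under (12). Since $\sum_{x\ne y}(x-y)^{-2}<4d$, we get $\mathbb E\,\alpha_j^2\le24d^2$ for every $j$. The deterministic rule returns the lexicographically first ordering that minimizes $\sum_j\alpha_j^2$. This minimum is at most the mean, which is at most $24d^3<25d^3$. □
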